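\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for spectral PALM\\
without the Kurdyka--\L{}ojasiewicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral PALM algorithm of Brandoni, Porcelli and Simoncini is an
alternating proximal gradient method for nonconvex non-smooth problems. When
the objective is semi-algebraic, its bounded sequences have finite length and
converge to critical points. We give a short proof of this theorem, under the
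original assumptions, that uses neither the Kurdyka--\L{}ojasiewicz inequality
nor subdifferential calculus. The iterates are compared with a second sequence
that has the same objective values and eventually monotone coordinates. Only
two textbook facts on semi-algebraic sets are needed: the Tarski--Seidenberg
principle and the piecewise monotonicity of functions of one variable. The
convergence of PALM for tensor-train Dictionary Learning follows.
\end{abstract}

\noindent{\bf Key words.} Proximal alternating linearized minimization,
spectral stepsize, finite length, semi-algebraic function, talweg, Dictionary
Learning

\smallskip
\noindent{\bf AMS subject classifications.} 65K05, 90C26, 14P10

\section{Introduction}
Many data factorization problems ask for the minimum of a smooth function of
several blocks of variables, with a nonconvex constraint on each block.
Dictionary Learning (DL) is a typical example. The Proximal Alternating
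Linearized Minimization (PALM) algorithm of Bolte, Sabach and Teboulle
\cite{BST} treats such problems by a proximal gradient step in one block at a
time. Brandoni, Porcelli and Simoncini \cite{BPS} replaced its Lipschitz-based
stepsizes with Barzilai--Borwein stepsizes \cite{BB} and backtracking. Their
main theorem states that, for a semi-algebraic objective, every bounded
sequence of the resulting method, called sPALM, has finite length and
converges to a critical point. They also proved the corresponding statement
for PALM applied to a tensor-train (TT) formulation of DL.

The proof in \cite{BPS} invokes the scheme developed in \cite{AB,ABS,BST}.
After establishing sufficient decrease, this scheme bounds a subgradient by
the last step and studies the objective at the limit points. It then applies
the non-smooth Kurdyka--\L{}ojasiewicz (KL) inequality, which is either made
uniform over the limit set \cite{BST} or combined with an induction that traps
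the iterates near one limit point \cite{ABS}. Finally, the concavity of the
desingularizing function produces a summable bound on the steps. The KL
inequality is itself a substantial theorem \cite{Kur,BDL,BDLS}; in
\cite{BDLS} it is derived from the smooth case through Whitney
stratifications. Recent extensions of the scheme, such as \cite{XLP}, continue
to rely on it.

We replace all the steps after sufficient decrease with a direct comparison. A
proximal step provides a quadratic lower bound for the objective around the
new iterate. On each level set we select, among the points that admit such a
bound, one where its linear coefficient is smallest. The selected point is a
bounded semi-algebraic function of the level. Hence the points $w_k$ selected
at the levels of the iterates $z_k$ form a sequence of finite length.
Evaluating the lower bound at $w_k$ in the next point $w_{k+1}$ gives
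\[
 \|z_{k+1}-z_k\|\le \tfrac12\|z_k-z_{k-1}\|+c\,\|w_{k+1}-w_k\|,
\]
and it only remains to sum over $k$.

Selecting a point of least slope on each level is a known idea. The resulting
curve is the \emph{talweg}, which underlies Kurdyka's proof of his inequality
\cite{Kur} and the bounds of D'Acunto and Kurdyka on the length of gradient
trajectories \cite{DK}. The works closest to ours are \cite{BDLM}, where the
KL inequality is characterized by talwegs of finite length and is applied to
the proximal point method, and \cite{DD}, where trajectories of sweeping
processes are bounded by means of a talweg. These arguments differentiate
along curves, and the discrete method in \cite{BDLM} is reached through the KL
inequality. Quadratic lower bounds also appear in \cite{XLP}, for weakly
convex functions, and our final summation is the usual one from \cite{AB,BST}.
What we add, and have not seen elsewhere, is to define the talweg through the
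quadratic lower bound and to compare the steps of the algorithm directly with
its chords. The talweg then need not be differentiable, or even continuous,
and no desingularizing function is constructed.

Section~\ref{sec:palm} fixes the assumptions and the algorithm, and
Section~\ref{sec:spalm} contains the proof. The consequences for DL are drawn
in Section~\ref{sec:dl}, and Section~\ref{sec:concl} comments on the scope of
the argument. The two quoted facts on semi-algebraic sets are stated in
Appendix~\ref{app:tools}.

\subsection*{Notation}
Subscripts count iterations and superscripts label blocks. We write
$\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm when the
blocks are matrices, and $\|\cdot\|_2$ for the spectral norm. A point $z$ with
$\Psi(z)$ finite is \emph{critical} for $\Psi$ if $0$ belongs to the limiting
subdifferential of $\Psi$ at $z$. For this it suffices that $0$ be a Fr\'echet
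subgradient, that is, $\Psi(u)\ge\Psi(z)+o(\|u-z\|)$ as $u\to z$
\cite[Definition 8.3]{RW}.

\section{The PALM framework}\label{sec:palm}
The problem is to minimize
\[
 \Psi(z)=H(z)+\sum_{i=1}^p f_i(x^i),\qquad z=(x^1,\dots,x^p)\in\R^N .
\]
The theorem in \cite[Section 4]{BPS} is stated for $p=2$, with a remark on
general $p$. We treat all $p$ at once. The blocks are updated in turn, so at
iteration $k$ block $i$ sees the smooth function and gradient
\[
 H_{k,i}(\xi)=H(x^1_{k+1},\dots,x^{i-1}_{k+1},\xi,x^{i+1}_k,\dots,x^p_k),
 \qquad g_k^i=\nabla H_{k,i}(x_k^i).
\]
The hypotheses are those of \cite{BPS}, whose last two items are merged here
into (A4).

\medskip
\noindent{\sc Assumption A}
\begin{description}
\item[(A1)] Each $f_i$ takes values in $(-\infty,+\infty]$ and is proper, lower
semicontinuous and bounded below.
\item[(A2)] $H$ is of class $C^1$ and $\Psi$ is bounded below.
\item[(A3)] $\nabla H$ is Lipschitz on every bounded set.
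\item[(A4)] For some $\lambda>0$, all the gradients $\nabla H_{k,i}$ are
globally $\lambda$-Lipschitz.
\end{description}

\begin{algorithm}[ht]
\caption{PALM with trial stepsizes and backtracking}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: $z_0\in\R^N$, $\rho_i,\delta_i\in(0,1)$,
$0<\alpha_{\min}\le\alpha_{\max}$.
\FOR{$k=0,1,\dots$ and, for each $k$, $i=1,\dots,p$}
\STATE Choose a trial stepsize $\alpha_{k,i}\in[\alpha_{\min},\alpha_{\max}]$.
\STATE For $\alpha=\alpha_{k,i},\ \rho_i\alpha_{k,i},\ \rho_i^2\alpha_{k,i},\dots$
pick any
\begin{equation}\label{eq:prox}
 \xi\in\argmin_u\Big\{f_i(u)+\langle g_k^i,u-x_k^i\rangle
 +\frac1{2\alpha}\|u-x_k^i\|^2\Big\},
\end{equation}
and stop as soon as
\begin{equation}\label{eq:test}
 (H_{k,i}+f_i)(\xi)\le (H_{k,i}+f_i)(x_k^i)
 -\frac{\delta_i}{2\alpha}\|\xi-x_k^i\|^2 .
\end{equation}
\STATE Set $x_{k+1}^i=\xi$ and $\bar\alpha_{k,i}=\alpha$.
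\ENDFOR
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg}, in which the trial stepsizes are arbitrary. By
(A1), the minimum in \eqref{eq:prox} is attained and $f_i(\xi)$ is finite.
Thus $\Psi(z_k)$ is finite for $k\ge1$, even if $\Psi(z_0)=+\infty$. We shall
use the elementary descent lemma: if $\nabla h$ is $L$-Lipschitz on the
segment $[z,u]$, then
\begin{equation}\label{eq:descent}
 |h(u)-h(z)-\langle\nabla h(z),u-z\rangle|\le\tfrac L2\|u-z\|^2 .
\end{equation}

\section{Convergence of the spectral PALM algorithm}\label{sec:spalm}
sPALM is Algorithm~\ref{alg} with the following trial stepsizes. Let
$s=x_{k+1}^i-x_k^i$ and $y=\nabla H_{k,i}(x_{k+1}^i)-g_k^i$. If
$\langle s,y\rangle>0$, then $\alpha_{k+1,i}$ is $\|s\|^2/\langle s,y\rangle$
for odd $k$ and $\langle s,y\rangle/\|y\|^2$ for even $k$, clipped to a fixed
compact interval of positive numbers. Otherwise $\alpha_{k+1,i}=1$. We take
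$[\alpha_{\min},\alpha_{\max}]$ to contain that interval and $1$. Nothing else
about this rule is needed.

\begin{remark}\label{rem:steps}
As in \cite{BPS}, the accepted stepsizes stay away from zero. Let
$\nabla H_{k,i}$ be $L$-Lipschitz. Comparing $\xi$ with $u=x_k^i$ in
\eqref{eq:prox} and adding \eqref{eq:descent} gives
\[
 (H_{k,i}+f_i)(\xi)\le(H_{k,i}+f_i)(x_k^i)
 -\frac{1-\alpha L}{2\alpha}\|\xi-x_k^i\|^2 .
\]
So \eqref{eq:test} holds whenever $\alpha L\le1-\delta_i$. By (A4) the
backtracking terminates, and
\[
 \underline\alpha\le\bar\alpha_{k,i}\le\alpha_{\max},\qquad
 \underline\alpha:=\min\big\{\alpha_{\min},\,
 \min_i\rho_i(1-\delta_i)/\lambda\big\}>0 .
\]
\end{remark}

For $k\ge1$ put
\[
 r_k=\Psi(z_k),\qquad d_k=\|z_k-z_{k-1}\| .
\]
The next lemma collects all that we need from the algorithm.

\begin{lemma}\label{lem}
Let Assumption A hold and let $\{z_k\}$ be a bounded sequence generated by
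Algorithm~\ref{alg}. Set $B=[-R,R]^N$ with $R=1+\sup_k\|z_k\|$. There are
constants $b\ge a>0$ such that, for all $k\ge1$,
\begin{description}
\item[C1)] $a\,d_{k+1}^2\le r_k-r_{k+1}$;
\item[C2)] $r_k\le\Psi(u)+b\,\|u-z_k\|\,\big(d_k+\|u-z_k\|\big)$ for all
$u\in B$.
\end{description}
\end{lemma}

\begin{proof}
By \eqref{eq:test}, the update of block $i$ lowers $\Psi$ by at least
$\frac{\delta_i}{2\alpha_{\max}}\|x_{k+1}^i-x_k^i\|^2$. Summing over $i$ gives
C1) with $a=\min_i\delta_i/(2\alpha_{\max})$.

We prove C2) at the index $k+1$, for $k\ge0$. Let $u\in B$, $v=u-z_{k+1}$ and
$s=z_{k+1}-z_k$. Comparing the minimizer $x_{k+1}^i$ of \eqref{eq:prox} with
$u^i$ yields
\[
 f_i(x_{k+1}^i)\le f_i(u^i)+\langle g_k^i,v^i\rangle
 +\frac{\|v^i\|^2+2\langle v^i,s^i\rangle}{2\bar\alpha_{k,i}} .
\]
If $M$ is a Lipschitz constant of $\nabla H$ on $B$, then \eqref{eq:descent}
yields
\[
 H(z_{k+1})\le H(u)-\langle\nabla H(z_{k+1}),v\rangle+\tfrac M2\|v\|^2 .
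\]
Each $g_k^i$ is the $i$th block of $\nabla H$ at a point of $B$ within
distance $\|s\|$ of $z_{k+1}$. Hence $g=(g_k^1,\dots,g_k^p)$ satisfies
$\|g-\nabla H(z_{k+1})\|\le\sqrt p\,M\|s\|$. Adding the $p+1$ displayed
inequalities and using Cauchy--Schwarz, we obtain
\[
 r_{k+1}\le\Psi(u)+\big(\sqrt p\,M+1/\underline\alpha\big)\,
 \|v\|\,\big(\|s\|+\|v\|\big).
\]
Take $b=\max\{a,\ \sqrt p\,M+1/\underline\alpha\}$.
\end{proof}

The main theorem now follows from the lemma, the Tarski--Seidenberg principle
(T1) and the monotonicity theorem (T2) of Appendix~\ref{app:tools}.

\begin{theorem}\label{thm}
Let $\Psi$ be semi-algebraic and let Assumption A hold. Every bounded sequence
$\{z_k\}$ generated by Algorithm~\ref{alg}, and in particular by sPALM,
satisfies $\sum_k\|z_{k+1}-z_k\|<\infty$ and converges to a critical point of
$\Psi$.
\end{theorem}

\begin{proof}
With $B$, $a$, $b$ as in Lemma~\ref{lem}, let $K$ be the set of triples
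$(r,t,z)\in\R\times[0,\operatorname{diam}B]\times B$ such that
\begin{equation}\label{eq:K}
 \Psi(z)\le r\le\Psi(u)+b\,\|u-z\|\,\big(t+\|u-z\|\big)
 \qquad\text{for all }u\in B .
\end{equation}
The choice $u=z$ shows that $\Psi(z)=r$ on $K$. By C2), $(r_k,d_k,z_k)\in K$
for $k\ge1$. The set $K$ is semi-algebraic by (T1). It is also closed: the
first inequality in \eqref{eq:K} defines a closed set because $\Psi$ is lower
semicontinuous, and so does the second for each fixed $u$.

\smallskip
\emph{A comparison sequence.}
Whenever the compact slice $K_r=\{(t,z):(r,t,z)\in K\}$ is nonempty, let
$(\sigma(r),w(r))$ be its lexicographically smallest point: minimize $t$, then
the first coordinate of $z$, then the second, and so on. This point is
described by the formula ``it belongs to $K_r$ and no point of $K_r$ precedes
it''. By (T1), each coordinate of $w$ is therefore a semi-algebraic function
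of $r$. Put $w_k=w(r_k)$ and $e_k=\|w_{k+1}-w_k\|$. By construction,
\[
 \Psi(w_k)=r_k,\qquad \sigma(r_k)\le d_k .
\]
By (T2), the domain of $w$ splits into finitely many intervals on each of
which all coordinates of $w$ are monotone. The sequence $\{r_k\}$ is
nonincreasing by C1), so it eventually stays in one of these intervals. Each
coordinate of $\{w_k\}$ is thus bounded and eventually monotone, whence
$E:=\sum_{k\ge1}e_k<\infty$.

\smallskip
\emph{Finite length.}
Apply \eqref{eq:K} to the triple $(r_k,\sigma(r_k),w_k)$ with $u=w_{k+1}$.
Together with C1), this gives
\[
 a\,d_{k+1}^2\le r_k-r_{k+1}\le b\,e_k\,(d_k+e_k).
\]
With $c=b/a\ge1$ we get
$d_{k+1}^2\le c\,e_kd_k+c\,e_k^2\le(\tfrac12d_k+c\,e_k)^2$, that is,
\[
 d_{k+1}\le\tfrac12d_k+c\,e_k .
\]
Hence $S_m=d_1+\dots+d_m$ satisfies $S_m\le d_1+\frac12S_m+cE$, so
$S_m\le2d_1+2cE$ for every $m$. The sequence $\{z_k\}$ has finite length and
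converges to some $z^*$.

\smallskip
\emph{Criticality.}
We have $d_k\to0$, and $r_k$ decreases to a finite limit $r^*$ by (A2). Since
$K$ is closed, $(r^*,0,z^*)\in K$, and therefore
\[
 \Psi(z^*)=r^*\le\Psi(u)+b\,\|u-z^*\|^2\qquad\text{for all }u\in B .
\]
As $z^*$ lies in the interior of $B$, zero is a Fr\'echet subgradient of
$\Psi$ at $z^*$.
\end{proof}

The original PALM method is a special case.

\begin{corollary}\label{cor}
Let $\Psi$ be semi-algebraic, let (A1)--(A3) hold, and fix $\eta_i>1$,
$\mu_i>0$. Suppose the blocks are updated by \eqref{eq:prox}, without
backtracking, with $\alpha=1/\max\{\eta_iL_{k,i},\mu_i\}$, where $L_{k,i}$ is
a Lipschitz constant of $\nabla H_{k,i}$ and $\sup_{k,i}L_{k,i}<\infty$. If
$\{z_k\}$ is bounded, then it has finite length and converges to a critical
point of $\Psi$.
\end{corollary}

\begin{proof}
Condition (A4) holds, and the stepsizes lie in a compact subinterval of
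$(0,\infty)$. Since $\alpha L_{k,i}\le1/\eta_i$, Remark~\ref{rem:steps} shows
that they pass the test \eqref{eq:test} with $\delta_i=1-1/\eta_i$. The
sequence is thus a run of Algorithm~\ref{alg} in which every trial stepsize is
accepted, and Theorem~\ref{thm} applies.
\end{proof}

\section{Application to Dictionary Learning}\label{sec:dl}
After unfolding the tensors, the TT formulation of DL in \cite{BPS} has four
matrix blocks and the smooth term
\[
 H(G_1,G_2,G_3,X)=\|Y-(I_{n_2}\otimes G_1)\,G_2G_3X\|^2 ,
\]
where $Y$ is the data matrix. The functions $f_i$ are the indicators of the
following constraints, which we assume feasible:
$G_1\in\R^{n_1\times m_1}$ and $G_2\in\R^{m_1n_2\times m_2}$ have orthonormal
columns, the columns of $G_3$ have unit norm, and each column of $X$ has at
most $\tau$ nonzero entries. The algorithm PALM-DL-TT of \cite[Section 5]{BPS}
starts at a feasible point and runs the iteration of Corollary~\ref{cor} with
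\begin{equation}\label{eq:L}
 L_{G_1}=2\Big\|\sum_jA_jA_j^T\Big\|_2,\quad L_{G_2}=2\|G_3X\|_2^2,\quad
 L_{G_3}=2\|X\|_2^2,\quad L_X=2\|G_3\|_2^2 ,
\end{equation}
evaluated at the current blocks. Here $A_j\in\R^{m_1\times n_2}$ is the $j$th
column of $G_2G_3X$, reshaped as a matrix.

\begin{theorem}
For the TT formulation of DL, every bounded sequence generated by sPALM or by
PALM-DL-TT has finite length and converges to a critical point.
\end{theorem}

\begin{proof}
The function $H$ is a nonnegative polynomial, and the constraint sets are
nonempty, closed and semi-algebraic. So $\Psi$ is semi-algebraic and
(A1)--(A3) hold. As a function of a single block $Z$, $H$ equals
$\|Y-\mathcal A(Z)\|^2$, where the linear map $\mathcal A$ depends
continuously on the other blocks. Its gradient is Lipschitz with constant
$2\|\mathcal A\|^2$, where $\|\mathcal A\|$ is the operator norm. These
constants are bounded along a bounded sequence, so (A4) holds and
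Theorem~\ref{thm} covers sPALM.

For PALM-DL-TT all iterates are feasible, so multiplication on the left by
$I_{n_2}\otimes G_1$ or by $G_2$ preserves the norm. For the blocks $G_1$,
$G_2$, $G_3$, $X$, the quantity $\|\mathcal A(Z)\|^2$ therefore equals,
respectively,
\[
 \sum_j\|ZA_j\|^2=\operatorname{trace}\Big(Z\sum_jA_jA_j^T\,Z^T\Big),\qquad
 \|ZG_3X\|^2,\qquad\|ZX\|^2,\qquad\|G_3Z\|^2 .
\]
Each of these is at most $\frac12L\|Z\|^2$, with $L$ the corresponding number
in \eqref{eq:L}. Those numbers are thus Lipschitz constants of the partial
gradients. They are bounded along a bounded sequence, and
Corollary~\ref{cor} applies.
\end{proof}

The first paragraph of this proof applies unchanged to sPALM for the matrix
formulation, where $H=\|Y-DX\|^2$, and for tensor trains of any order.

\section{Conclusions}\label{sec:concl}
The convergence of sPALM and PALM reduces to the two inequalities of
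Lemma~\ref{lem} and to the fact that a bounded monotone sequence has finite
length. Semi-algebraicity enters only to make the comparison sequence
coordinatewise monotone. Since (T1) and (T2) hold in every o-minimal expansion
of the real field \cite{vdD}, the same proof covers objectives definable in
such a structure. It does not replace the abstract theorems of \cite{ABS,BST}
in their full generality: those allow any function with the KL property, and
they ask for a subgradient bound that is weaker than C2).

\appendix
\section{Tools from semi-algebraic geometry}\label{app:tools}
A subset of $\R^m$ is \emph{semi-algebraic} if it is a finite union of sets
defined by finitely many polynomial equations and strict inequalities. A
function, possibly taking the value $+\infty$, is semi-algebraic if its graph
over the set where it is finite is semi-algebraic. We use the following two
facts.
\begin{description}
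\item[(T1)] \emph{Tarski--Seidenberg principle} \cite[Section 2.2]{BCR}. A
subset of $\R^m$ is semi-algebraic if it is defined by a finite formula built
from polynomial inequalities and memberships in semi-algebraic sets, using
``and'', ``or'', ``not'' and the quantifiers $\exists$, $\forall$ over real
variables.
\item[(T2)] \emph{Monotonicity theorem} \cite[Chapter 3, Section 1]{vdD}. If
$I\subseteq\R$ and $\varphi:I\to\R$ is semi-algebraic, then $I$ is a finite
disjoint union of intervals, single points allowed, on each of which $\varphi$
is nondecreasing or nonincreasing. By taking a common refinement, one
partition serves for finitely many such functions on $I$.
\end{description}

\end{document}
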